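# How Long Until Collapse, and How Much Synthetic Data? Sharp Laws for Recursive Language Model Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Seddik et al. (2024) studied a next-token model that is repeatedly retrained on $n$ of its own samples. They placed the expected time of total collapse between orders $n$ and $n^2$, and bounded the drift that remains when $N$ real samples are kept. We sharpen both results. Without real data, we show that the expected collapse time is within $3/2$ generations of
$$-2n\sum_i(1-p_i)\log(1-p_i)-\tfrac13\log_+\!\big(n(1-\|p\|_2^2)\big),$$
for every $n\ge2$, every vocabulary and every nontrivial initial distribution $p$. With real data, we determine the expected drift up to an absolute factor for all parameters. We also compute exactly its supremum over all generations and all amounts of synthetic data. For $s$ tokens this supremum is at most $\sqrt{(s-1)/(2N+1)}$. Finally, we prove that Pólya's urn is the worst case, for every convex loss, among all schedules that keep the real data.

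## 1 Introduction

Text written by language models now enters the corpora on which their successors are trained. Each round of sampling and refitting loses information, and the accumulated loss is known as *model collapse* (Shumailov et al., 2024). Two quantitative questions follow. How many generations does collapse take? How much synthetic data can be tolerated when the real data are kept?

Seddik et al. (2024) posed both questions for a Softmax next-token model on $s$ tokens. Let $p$ be the true distribution, $\tilde s$ its support size, and $h=1-\|p\|_2^2$. When each generation is trained on $n$ samples from its predecessor, their Theorem 1 bounds the collapse time $T$ by
$$\frac{h(1-1/n)^m}{1-1/\tilde s}\le \mathbb P(T>m)\le nh(1-1/n)^m,\qquad 1+\frac{h(n-1)}{1-1/\tilde s}\le \mathbb ET\le 1+hn(n-1).\tag{1}$$
When $N$ real samples are also kept, their Theorem 3 bounds the drift of the $m$-th model by
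$$\mathbb E\|p^{(m)}-p^{(1)}\|_1<\frac1N\sqrt{\frac{\pi n}{2}}\,G_n(s),\tag{2}$$
where $G_n(s)$ grows exponentially in $\min(n,s)$. For large vocabularies, (2) guarantees a drift below $\epsilon$ only for $n=O(\log(N\epsilon/s))$.

In this paper we close the gap in (1) and replace (2) by matching bounds. We treat three scenarios.

- *Fully Synthetic:* We find $\mathbb ET$ up to an additive absolute constant, and $\mathbb P(T>m)$ up to an absolute factor.
- *Partially Synthetic:* We find the order of the drift for all $n,N,m$ and every real corpus. We also find its exact worst case over $n$ and $m$.
- *Retained Real Data:* We find the exact worst case when synthetic samples from any earlier generations may be mixed and reused.

**Related work:** For discrete distributions, Suresh et al. (2025) refined the analysis of Seddik et al. by estimating when an individual token is forgotten. Kanabar & Gastpar (2025) and Bakshi & Chakraborty (2026) study estimation when new real samples keep arriving, whereas our real corpus is fixed. Gerstgrasser et al. (2024) showed that accumulating data keeps the error of linear regression bounded.

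The Fully Synthetic process is the neutral Wright–Fisher chain (see, e.g., Riis, 2026), and the strongest earlier results on $T$ come from population genetics. The bound $\mathbb ET=O(n)$ and the worst-case asymptotic value $2n$ follow from work on common ancestors (Kingman, 1982; Dalal & Schmutz, 2002; Möhle, 2004; Buss & Clote, 2004). The leading term in our formula is the diffusion value found by Littler (1975). Corrections to two-allele diffusion formulas go back at least to Ewens (1964). We therefore claim neither the linear order nor the leading constant. What is new, to our knowledge, is a proved second term with a bounded remainder, uniformly in $n$, $s$ and $p$. The proof uses the classical ancestral chain and an identity of Pathak (1961).

The Partially Synthetic process is a Wright–Fisher chain with parent-independent mutation. Its Beta and Dirichlet limits go back to Wright (1931), and approximation rates were obtained by Gan et al. (2017) and Braverman & Gan (2023). Those results carry an error term that vanishes as $n$ grows. We prove an inequality with no error term, valid for every $n$ and every generation.

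Section 2 describes the model and Section 3 states the results. Section 4 evaluates them on examples, and Section 5 discusses their scope. The proofs are in Appendices A and B.

## 2 Theoretical Setup

### 2.1 Statistical Language Model

We use the model of Seddik et al. (2024). A context is fixed, and the next token has law $p=(p_1,\dots,p_s)$. Tokens are encoded by the canonical vectors $e_1,\dots,e_s$. With one-hot contexts, Softmax training returns the empirical distribution of the training tokens. Thus a model is the average of its training samples.

We write $p^{(m)}$ for the model of generation $m$, with $p^{(0)}=p$. *Total collapse* means that $p^{(m)}$ converges to a Dirac mass. We assume that $p$ is *nontrivial*, that is, $h:=1-\|p\|_2^2>0$.

### 2.2 Recursive Training

- *Fully Synthetic:* For $m\ge1$, the model $p^{(m)}$ is the average of $n$ independent samples from $p^{(m-1)}$.
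- *Partially Synthetic:* The model $q:=p^{(1)}$ is the average of $N$ real samples. For $m\ge2$, the model $p^{(m)}$ is the average of these same $N$ samples and $n$ new samples from $p^{(m-1)}$.
- *Retained Real Data:* Each synthetic sample $y_u$ is a new draw from some model $p^{(t(u))}$ with $t(u)\ge1$. Generation $m$ uses the real corpus and a finite set $I_m\subseteq\{u:t(u)<m\}$:
$$p^{(m)}=\frac{Nq+\sum_{u\in I_m}y_u}{N+|I_m|}.$$
The *schedule*, consisting of the labels $t(u)$ and the sets $I_m$, is deterministic and otherwise arbitrary.

We call a schedule *fresh* if the sets $I_m$ are pairwise disjoint, so that no synthetic sample is used twice. The Partially Synthetic schedule is fresh. In the last two scenarios, $\mathbb E_q$ denotes expectation given the real corpus.

## 3 Main Results

Logarithms are natural, and $\log_+x=\max(\log x,0)$. We write $U\preceq V$ for the *convex order*: $\mathbb Ef(U)\le\mathbb Ef(V)$ for every convex function $f$. In a Dirichlet vector, a coordinate with parameter zero equals zero.

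### 3.1 *Fully Synthetic:* The time of total collapse

Let $T$ be the first generation at which $p^{(m)}$ is a Dirac mass. Define
$$g_k:=1-\sum_{i=1}^sp_i^k,\qquad \Phi(p):=-\sum_{i=1}^s(1-p_i)\log(1-p_i).$$
Here $g_k$ is the probability that $k$ real samples are not all equal, so $g_1=0$ and $g_2=h$.

**Theorem 1 (Sharp Control on Total Collapse).** *In the Fully Synthetic setting, let $n\ge2$ and let $p$ be nontrivial.*

1. *For every $m\ge1$,*
$$\frac{r_m}{10}\le\mathbb P(T>m)\le 8r_m,\qquad r_m:=\Big(1-\frac1n\Big)^m\min\Big\{1,\;h\max\Big(1,\frac nm\Big)\Big\}.\tag{3}$$
2. *For some $\theta\in[-\frac1{24},\frac{73}{72}]$,*
$$\mathbb ET=1+\sum_{k=2}^n\Big(\frac{2n}{k(k-1)}-\frac1{3k}\Big)g_k+\theta g_n.\tag{4}$$
3. *In closed form,*
$$\Big|\,\mathbb ET-2n\Phi(p)+\tfrac13\log_+(nh)\Big|\le\frac32.\tag{5}$$

Formula (4) places $\mathbb ET$ in an interval of length at most $19/18$, whereas the interval in (1) can have length of order $n^2$. The parameters act as follows.

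- *Effect of $m$:* The ratio between the bounds in (3) is constant, while in (1) it is of order $n$. The earlier upper bound has the right order only in the first few generations, and only when $nh=O(1)$.
- *Effect of $n$:* For fixed $p$, the diffusion value $2n\Phi(p)$ overestimates the collapse time by $\frac13\log n+O(1)$. The coefficient $\frac13$ is the same for every $p$.
- *Effect of $p$:* The estimates are uniform, so $p$ and $s$ may depend on $n$. This covers vocabularies larger than the sample, and contexts whose next token is almost deterministic.

### 3.2 *Partially Synthetic:* The cost of synthetic data

For $m\ge2$, set
$$\alpha:=\frac n{N+n},\qquad\beta:=\alpha^2\Big(1-\frac1n\Big),\qquad v_m:=\frac{1-\beta^{m-1}}{n(1-\beta)},\qquad w_i:=q_i(1-q_i).$$

**Theorem 2 (Order of the Model Deviation).** *In the Partially Synthetic setting, for all $n,N\ge1$, all $m\ge2$ and every real corpus,*
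$$\frac{R_m}{11}\le\mathbb E_q\|p^{(m)}-p^{(1)}\|_1\le R_m,\qquad R_m:=\alpha\sum_{i=1}^s\min\{2w_i,\sqrt{w_iv_m}\}.\tag{6}$$
*In particular,*
$$\sup_m\mathbb E_q\|p^{(m)}-p^{(1)}\|_1\le\min\left\{\frac{2n}{N+n},\ \sqrt{\frac{(s-1)n}{N^2+(2N+1)n}}\right\},\tag{7}$$
*and (7) is tight within a factor $22$ when $q$ is uniform on $s\ge2$ tokens.*

The upper bound uses a second-moment recursion like the one in Theorem 2 of Seddik et al. The lower bound shows that it loses only a constant factor. By (7), the expected drift stays at most $\epsilon$ in every generation when
$$n\le\max\Big\{\frac{\epsilon N}2,\ \frac{\epsilon^2N^2}{s-1}\Big\}.$$
Once $2N+1\ge(s-1)/\epsilon^2$, it does so for *every* $n$. The logarithmic budget obtained from (2) is therefore not necessary.

We next identify the exact worst case, for the $1$-norm and for every other convex loss that is a sum over tokens.

**Theorem 3 (Exact Worst Case).** *Let $X\sim\mathrm{Dirichlet}(2Nq)$. Given the real corpus, every fresh schedule satisfies*
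$$p^{(m)}_i\preceq X_i\qquad\text{for all }m\ge1,\ i\in[s].\tag{8}$$
*In the Partially Synthetic setting, $p_i^{(m)}$ converges in law to $X_i$ when $n\to\infty$ and $m/n\to\infty$. Consequently, in that setting,*
$$\sup_{n,m}\mathbb E_q\|p^{(m)}-p^{(1)}\|_1=\sum_{i:\,0<q_i<1}\frac{q_i^{2Nq_i}(1-q_i)^{2N(1-q_i)}}{N\,\mathrm B\big(2Nq_i,\,2N(1-q_i)\big)}\le\sqrt{\frac{s-1}{2N+1}},\tag{9}$$
*where $\mathrm B$ is the Beta function.*

### 3.3 *Retained Real Data:* Arbitrary mixtures of generations

Inequality (8) can fail when synthetic samples are reused (see Section 4). The next result shows that, in the worst case, reuse halves the Dirichlet parameter.

**Theorem 4 (Worst Schedule).** *Let $\Theta\sim\mathrm{Dirichlet}(Nq)$, and given $\Theta$ let $z_1,z_2,\dots$ be independent samples from $\Theta$. Given the real corpus, every Retained Real Data schedule satisfies, as vectors in $\mathbb R^s$,*
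$$p^{(m)}\preceq\frac{Nq+z_1+\dots+z_{|I_m|}}{N+|I_m|}\preceq\Theta.\tag{10}$$
*For the schedule that adds one sample per generation and discards none, the first two vectors have the same law, and they converge in law to $\Theta$.*

*In particular, every schedule satisfies $\mathbb E_q\|p^{(m)}-p^{(1)}\|_1\le\sqrt{(s-1)/(N+1)}$. If $q$ is nontrivial, total collapse has probability zero.*

These conclusions hold however fast the fraction of real data tends to zero.

## 4 Examples

The numbers below are evaluations of formulas rather than simulations.

**Collapse time.** Let $p$ be uniform on $600$ tokens and let $n=400$. Then (1) gives $400\le\mathbb ET\le159335$, while (5) gives $795.8\le\mathbb ET\le798.9$. For $n=2$ and any $p$, a direct calculation gives $\mathbb ET=1+2h$, which is (4) with $\theta=1/6$.

**Drift.** Let $s=600$ and $N=10^6$. At $n=10$, the bound (2) already exceeds the trivial value $2$. By (9), the expected drift is below $0.018$ for all $n$ and $m$.

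**Reuse.** Let $N=2$ and $q=(\frac12,\frac12)$. The supremum of the expected drift is $3/8$ over fresh schedules and $1/2$ over all schedules. Accumulating three samples, one per generation, makes the first coordinate of the model uniform on $\{\frac15,\frac25,\frac35,\frac45\}$. The expected drift is then already $2/5>3/8$.

## 5 Discussions & Conclusion

In this model, the mean collapse time is now known to within about one generation. Keeping the real corpus bounds the expected drift independently of the amount of synthetic data. The worst cases are Dirichlet laws, with parameter $2Nq$ for fresh samples and $Nq$ when reuse is allowed.

As in Seddik et al. (2024), the results concern statistical error at a single context. We have not optimized the constants in (3) and (6). We also leave open whether (8) holds for the whole vector, as (10) does.

## References

- S. Bakshi and S. Chakraborty. From collapse to improvement: Statistical perspectives on the evolutionary dynamics of iterative training on contaminated sources. arXiv:2602.10531, 2026.
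- D. Blackwell and J. B. MacQueen. Ferguson distributions via Pólya urn schemes. *Ann. Statist.* 1, 1973.
- A. Braverman and H. L. Gan. Steady-state Dirichlet approximation of the Wright–Fisher model using the prelimit generator comparison approach of Stein's method. arXiv:2312.10831, 2023.
- S. R. Buss and P. Clote. Solving the Fisher–Wright and coalescence problems with a discrete Markov chain analysis. *Adv. Appl. Probab.* 36, 2004.
- A. Dalal and E. Schmutz. Compositions of random functions on a finite set. *Electron. J. Combin.* 9, R26, 2002.
- W. J. Ewens. Correcting diffusion approximations in finite genetic models. Technical report, Stanford University, 1964.
- H. L. Gan, A. Röllin and N. Ross. Dirichlet approximation of equilibrium distributions in Cannings models with mutation. *Adv. Appl. Probab.* 49, 2017.
- M. Gerstgrasser et al. Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. arXiv:2404.01413, 2024.
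- L. Goldstein and G. Reinert. Stein's method for the Beta distribution and the Pólya–Eggenberger urn. *J. Appl. Probab.* 50, 2013.
- W. Hoeffding. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 27, 1956.
- M. Kanabar and M. Gastpar. Model non-collapse: Minimax bounds for recursive discrete distribution estimation. arXiv:2501.19273, 2025.
- J. F. C. Kingman. On the genealogy of large populations. *J. Appl. Probab.* 19A, 1982.
- E. H. Lieb. Concavity properties and a generating function for Stirling numbers. *J. Combin. Theory* 5, 1968.
- R. A. Littler. Loss of variability at one locus in a finite population. *Math. Biosci.* 25, 1975.
- M. Möhle. The time back to the most recent common ancestor in exchangeable population models. *Adv. Appl. Probab.* 36, 2004.
- P. K. Pathak. On the evaluation of moments of distinct units in a sample. *Sankhyā A* 23, 1961.
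- S. Riis. Drift and selection in LLM text ecosystems. arXiv:2604.08554, 2026.
- M. E. A. Seddik, S.-W. Chen, S. Hayou, P. Youssef and M. Debbah. How bad is training on synthetic data? A statistical analysis of language model collapse. arXiv:2404.05090, 2024.
- I. Shumailov et al. AI models collapse when trained on recursively generated data. *Nature* 631, 2024.
- A. T. Suresh, A. Thangaraj and A. N. K. Khandavally. Rate of model collapse in recursive training. *AISTATS*, 2025.
- S. Wright. Evolution in Mendelian populations. *Genetics* 16, 1931.

## A Technical Lemmas

We use two published inequalities.

- The Stirling numbers of the second kind satisfy $S(k,d)^2\ge S(k,d-1)S(k,d+1)$ (Lieb, 1968).
- A sum of $n$ independent Bernoulli variables whose means have average $\bar x$ is $\preceq\mathrm{Bin}(n,\bar x)$ (Hoeffding, 1956).

We also use the standard criterion that bounded real variables with equal means satisfy $U\preceq V$ if $\mathbb E(U-t)_+\le\mathbb E(V-t)_+$ for all $t$.

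### A.1 A potential for the number of distinct samples

For $1\le k\le n$, let $D_k$ be the number of distinct values among $k$ independent uniform draws from $[n]$. Put $H_k=\sum_{j=1}^k1/j$ and
$$F(k):=\frac{2n}k+\frac{H_k}3,\qquad\varepsilon_k:=\mathbb EF(D_k)-F(k)-1.$$
The function $F$ decreases on $[n]$, because $F(k-1)-F(k)=\frac{2n}{k(k-1)}-\frac1{3k}>0$.

**Lemma 1.**

(a) *We have $\varepsilon_2=-\frac1{6n}$, and $0\le\varepsilon_k\le\frac{k(k-1)}{72n^2}$ for $3\le k\le n$.*

(b) *For $1\le k\le n$, we have $\mathbb E[1/D_k]\le\frac1k+\frac1n$ and $k-\mathbb ED_k\ge\frac{k(k-1)}{3n}$.*

(c) *For $1\le j\le k\le n$, the law of $D_k$ given $D_k\le j$ stochastically dominates the law of $D_j$.*

*Proof.* Write $(i)_d=i(i-1)\cdots(i-d+1)$. Given its size, the set of drawn values is uniform. Computing the probability that it lies in $[i]$ gives
$$\mathbb E\frac{(i)_{D_k}}{(n)_{D_k}}=\Big(\frac in\Big)^k,\qquad 0\le i\le n.$$
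From $\sum_{i=0}^{n-1}(i)_d=(n)_{d+1}/(d+1)$ we obtain, for $1\le d\le n$,
$$\sum_{i=1}^n\frac1i\frac{(i)_d}{(n)_d}=\frac1d,\qquad\sum_{i=0}^{n-1}\frac1{n-i}\Big(1-\frac{(i)_d}{(n)_d}\Big)=H_d.$$
For the second identity, the left side vanishes at $d=0$, and its increment from $d$ to $d+1$ is $\sum_{i<n}(i)_d/(n)_{d+1}=1/(d+1)$. Substituting $d=D_k$ and taking expectations gives
$$\mathbb E\frac1{D_k}=\frac1n\sum_{i=1}^n\Big(\frac in\Big)^{k-1},\qquad\mathbb EH_{D_k}=1+\sum_{r=1}^{k-1}\frac1n\sum_{i=0}^{n-1}\Big(\frac in\Big)^r.\tag{11}$$
The first formula is due to Pathak (1961).

(a) For $r\ge1$, define $\zeta_r$ by $\frac1n\sum_{i=1}^n(i/n)^r=\frac1{r+1}+\frac1{2n}+\zeta_r$. This is the error of the trapezoidal rule for $x^r$, so $\zeta_1=0$. Integration by parts gives
$$\frac{f(0)+f(1)}2-\int_0^1f=\frac{f'(1)-f'(0)}{12}-\frac1{24}\int_0^1x^2(1-x)^2f^{(4)}(x)\,dx.$$
Apply this to $x^r$ on each interval of length $1/n$, and use $x^2(1-x)^2\le1/16$. For $2\le r\le n$ we get
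$$0\le\frac r{12n^2}-\zeta_r\le\frac{r^3}{384n^4},\qquad\text{hence}\qquad\zeta_r\ge\frac r{24n^2}.\tag{12}$$
By (11), for $k\ge2$,
$$\varepsilon_k=\Big(2n\zeta_{k-1}-\frac{k-1}{6n}\Big)+\frac13\sum_{r=2}^{k-1}\zeta_r.$$
This gives $\varepsilon_2$. For $k\ge3$, the bracket lies in $[-\frac{(k-1)^3}{192n^3},0]$. Since $\sum_{r=2}^{k-1}r\ge(k-1)^2/2$, the last term lies in $[\frac{(k-1)^2}{144n^2},\frac{k(k-1)}{72n^2}]$. Adding the two ranges proves (a).

(b) Both claims are trivial for $k=1$. For $k\ge2$, the first follows from $\mathbb E[1/D_k]=\frac1k+\frac1{2n}+\zeta_{k-1}$ and (12). For the second, Bonferroni's inequality gives
$$k-\mathbb ED_k=k-n+n\Big(1-\frac1n\Big)^k\ge\frac1n\binom k2-\frac1{n^2}\binom k3\ge\frac{k(k-1)}{3n}.$$

(c) We have $\mathbb P(D_k=d)=S(k,d)(n)_d/n^k$. By log-concavity, the ratio
$$\frac{S(l+1,d)}{S(l,d)}=d+\frac{S(l,d-1)}{S(l,d)}$$
increases in $d\in[l]$. Multiplying over $l=j,\dots,k-1$ shows that $\mathbb P(D_k=d)/\mathbb P(D_j=d)$ is nondecreasing in $d\in[j]$. A nondecreasing likelihood ratio implies stochastic domination. ∎

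### A.2 One training step applied to a Beta law

**Lemma 2.** *Let $a,b,n\ge1$ be integers, $N=a+b$ and $L=N+n$. Let $X\sim\mathrm{Beta}(2a,2b)$, and given $X$ let $J-a\sim\mathrm{Bin}(n,X)$. Then $J/L\preceq X$.*

The proof starts from the Stein identities of the Beta and beta-binomial laws, which Goldstein & Reinert (2013) compared in order to bound a Wasserstein distance. Here a smoothing step turns the comparison into a one-sided inequality.

*Proof.* Let $V$ be independent of $J$ with density $(1-|v|)_+$, and put $W=J+V$. Then $J\preceq W$ by Jensen's inequality, so it suffices to prove $W\preceq LX$. Both variables lie in $[0,L]$ and have mean $\mu=aL/N$.

Put $\pi_j=\mathbb P(J=j)$. The density $f$ of $W$ is continuous, and $f(j+u)=(1-u)\pi_j+u\pi_{j+1}$ for integers $j$ and $u\in[0,1]$. Let $\omega(t)=t(L-t)$ and $d(t)=aL-Nt$. We will show that
$$\Gamma(t):=\mathbb E[-2d(W);\,W>t]\le\omega(t)f(t),\qquad0\le t\le L.\tag{13}$$

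*Step 1: (13) implies the lemma.* The density $f_0\propto t^{2a-1}(L-t)^{2b-1}$ of $LX$ satisfies $(\omega f_0)'=2df_0$. Hence $LX$ satisfies (13) with equality.

The function $C(t)=\mathbb E(W-t)_+$ has $C''=f$ and $\Gamma=2N(C-(t-\mu)C')$, and the same holds for $LX$. So the $C^2$ function $\Delta(t)=\mathbb E(W-t)_+-\mathbb E(LX-t)_+$ satisfies
$$2N\big(\Delta-(t-\mu)\Delta'\big)\le\omega\Delta'',\qquad\Delta(0)=\Delta(L)=0.$$
At a positive interior maximum, the left side would be positive and the right side nonpositive. Thus $\Delta\le0$, which gives $W\preceq LX$.

*Step 2: a formula for $\omega f-\Gamma$.* Define
$$P_j=(j+a)(L-j-b)=\omega(j)+d(j)-ab,$$
$$Q_j=(j-a)(L-j+b)=\omega(j)-d(j)-ab.$$
Since $\pi_{a+k}\propto\binom nk\mathrm B(k+2a,n-k+2b)$, we have $\pi_jP_j=\pi_{j+1}Q_{j+1}$ for every integer $j$. Telescoping gives $\sum_{i>j}-2d(i)\pi_i=\pi_jP_j$.

For $u\in[0,1]$, we have $\mathbb P(V>u)=(1-u)^2/2$ and $\mathbb E[V;V>u]=(1-u)^2(1+2u)/6$. The event $\{W>j+u\}$ is obtained from $\{J>j\}$ by adding $\{J=j,V>u\}$ and removing $\{J=j+1,V\le u-1\}$. Therefore
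$$\Gamma(j+u)=\pi_jP_j+\pi_j(1-u)^2\Big[\frac{N(1+2u)}3-d(j)\Big]+\pi_{j+1}u^2\Big[\frac{N(3-2u)}3+d(j+1)\Big].$$

Set $A=a-1$, $B=b-1$, $x=j+\frac12$, $y=L-x$ and $\gamma=Ay-Bx$. Replace the first term above by $(1-u)\pi_jP_j+u\pi_{j+1}Q_{j+1}$, and use
$$\omega(j+u)-\omega(j)=u(y-x+1-u),\qquad d(j)=ay-bx+\tfrac N2,$$
$$\omega(j+u)-\omega(j+1)=-(1-u)(y-x-u),\qquad d(j+1)=ay-bx-\tfrac N2.$$
This yields
$$(\omega f-\Gamma)(j+u)=(1-u)\pi_j\,[c(u)-u\gamma]+u\pi_{j+1}\,[c(1-u)+(1-u)\gamma],$$
where
$$c(u)=ab+u(1-u)-\frac{N(2+5u-4u^2)}6=AB+(A+B)\frac{3u+4(1-u)^2}6+\frac{(1-u)^2}3.$$
With $\kappa:=AB+(A+B)/2$, we have $c(u)\ge\kappa u$ on $[0,1]$. Hence
$$(\omega f-\Gamma)(j+u)\ge u(1-u)\big[\kappa(\pi_j+\pi_{j+1})+\gamma(\pi_{j+1}-\pi_j)\big].\tag{14}$$

*Step 3: the bracket in (14) is nonnegative.* It vanishes unless $a-1\le j\le L-b$. In that range, put $a'=a-\frac12$ and $b'=b-\frac12$, and write $x=a'\xi$ and $y=b'\eta$ with $\xi,\eta\ge1$. The pair $(\pi_j,\pi_{j+1})$ is a positive multiple of
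$$(Q_{j+1},P_j)=a'b'\big((\xi-1)(\eta+1),\ (\xi+1)(\eta-1)\big).$$
So the bracket is a positive multiple of
$$\kappa(\xi\eta-1)+\gamma(\eta-\xi),\qquad\text{where }\gamma=Ab'\eta-Ba'\xi.$$
This expression is unchanged when $(a,\xi)$ and $(b,\eta)$ are exchanged, so we may assume $\eta\ge\xi$. Then $\gamma\ge(Ab'-Ba')\xi=(A-B)\xi/2\ge-\kappa\xi$. The expression is therefore at least $\kappa(\xi^2-1)\ge0$. This proves (13). ∎

## B Proofs of the Main Results

### B.1 Proofs for the Fully Synthetic Case

*Proof of Theorem 1.* Sampling from an empirical distribution amounts to copying a uniformly chosen training sample. Trace the training set of $p^{(m)}$ back through these choices to the $n$ real samples. The number of distinct real ancestors has the law of $A_m$, where $(A_m)$ is the Markov chain with $A_1=n$ that moves from $k$ to a copy of $D_k$.

The tokens of the real ancestors are independent with law $p$, and independent of the copying choices. Since Dirac masses are absorbing,
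$$\mathbb P(T>m)=\mathbb Eg_{A_m},\qquad m\ge1.\tag{15}$$
The inequality $\|p\|_k\le\|p\|_2$ and a union bound give
$$\frac{kh}{2+kh}\le1-e^{-kh/2}\le g_k\le\min\{1,(k-1)h\},\qquad k\ge2.\tag{16}$$
The upper bound also holds for $k=1$.

*Upper bound in (3).* Put $\lambda=1-1/n$ and $b_m=\mathbb EA_m-1$, so that $\mathbb P(T>m)\le\min\{1,hb_m\}$. We have
$$\mathbb ED_k-1=(n-1)(1-\lambda^{k-1})\le\lambda(k-1),$$
so $b_{m+1}\le\lambda b_m$. Let $x_m=b_m/(n-1)$. Jensen's inequality and $\lambda^{n-1}\ge e^{-1}$ give
$$x_{m+1}\le1-e^{-x_m}\le\frac{2x_m}{2+x_m}.$$
As $x_1=1$, we get $x_m\le2/(m+1)$ and $b_m\le2n/m$.

Now use $\lambda^n\ge1/4$. For $m\le n$, we have $\mathbb P(T>m)\le\min\{1,2nh/m\}\le8r_m$. For $m\ge n$, we have $\mathbb P(T>m)\le2h\lambda^{m-n}\le8r_m$.

*Lower bound in (3).* Each generation multiplies $\mathbb E[1-\|p^{(m)}\|_2^2]$ by $\lambda$ (Seddik et al., 2024, Theorem 1). Hence $\mathbb P(T>m)\ge h\lambda^m$, which is at least $r_m/2$ when $m\ge n/2$.

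Let $m<n/2$. Lemma 1(b) gives $\mathbb E[1/A_m]\le m/n$. By Markov's inequality, $A_m>n/(2m)>1$ with probability at least $1/2$. Then (15) and (16) give
$$\mathbb P(T>m)\ge\frac12\cdot\frac{nh/m}{4+nh/m}\ge\frac1{10}\min\{1,nh/m\}\ge\frac{r_m}{10}.$$

*Proof of (4).* For $1\le j<n$, let $\tau_j=\#\{m\ge1:A_m>j\}$, which has finite mean. Summing (15) over $m$ and writing $g_k=\sum_{j<k}(g_{j+1}-g_j)$ gives
$$\mathbb ET=1+\sum_{j=1}^{n-1}(g_{j+1}-g_j)\,\mathbb E\tau_j.\tag{17}$$
The process $F(A_m)-\sum_{l<m}(1+\varepsilon_{A_l})$ is a martingale with bounded increments. Stop it at $\tau_j+1$, the first time the chain is at most $j$. This gives
$$\mathbb E\tau_j=F(j)-F(n)+O_j-E_j,$$
where
$$O_j:=\mathbb EF(A_{\tau_j+1})-F(j),\qquad E_j:=\mathbb E\sum_{m\le\tau_j}\varepsilon_{A_m}.$$

We first bound the overshoot $O_j$. Clearly $O_1=0$, and $O_j\ge0$ because $F$ decreases. Given $\tau_j$ and $A_{\tau_j}=k$, the next state has the law of $D_k$ given $D_k\le j$. For $j\ge2$, parts (c) and (a) of Lemma 1 therefore give
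$$O_j\le\mathbb EF(D_j)-F(j)=1+\varepsilon_j\le\tfrac{73}{72}.$$

We next bound $E_j$. Parts (a) and (b) of Lemma 1 give $\varepsilon_k\le(k-\mathbb ED_k)/(24n)$ for $k\ge2$. Hence
$$E_j\le\frac1{24n}\sum_{m\ge1}\mathbb E[A_m-A_{m+1}]\le\frac1{24}.$$
For $j\ge2$, only states $k\ge3$ contribute, so $E_j\ge0$. The expected time spent in state $2$ is at most $n$, so $E_1\ge-1/6$.

In all cases $O_j-E_j\in[-\frac1{24},\frac{73}{72}]$. The weights in (17) are nonnegative and sum to $g_n$. Moreover,
$$\sum_{j=1}^{n-1}(g_{j+1}-g_j)(F(j)-F(n))=\sum_{k=2}^ng_k\,(F(k-1)-F(k)).$$
This proves (4).

*Proof of (5).* The series $\sum_{k\ge2}\frac{x^k}{k(k-1)}=x+(1-x)\log(1-x)$ gives $\Phi(p)=\sum_{k\ge2}\frac{g_k}{k(k-1)}$. The tail $2n\sum_{k>n}\frac{g_k}{k(k-1)}$ lies in $[2g_n,2]$. With $\Lambda:=\sum_{k=2}^ng_k/k$, formula (4) therefore implies
$$-\frac{25}{24}\le\mathbb ET-2n\Phi(p)+\frac\Lambda3\le1.$$
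By (16),
$$\Lambda\le\int_0^n\min\{1/x,h\}\,dx\le1+\log_+(nh),\qquad\Lambda\ge\int_2^{n+1}\frac{h\,dx}{2+hx}\ge\log\frac{nh}4.$$
Since also $\Lambda\ge0$, we have $-\log4\le\Lambda-\log_+(nh)\le1$. The quantity inside the absolute value in (5) thus lies in $[-\frac{11}8,\,1+\frac13\log4]\subset[-\frac32,\frac32]$. ∎

### B.2 Proofs for the Partially Synthetic Case

All expectations from here on are conditional on the real corpus.

*Proof of Theorem 2.* Fix a token $i$ with $0<q_i<1$, since the other coordinates never move. Replacing the token by its complement if necessary, assume $q_i\le1/2$. Write $w=w_i$ and $r=1-2q_i\in[0,1]$.

For $k\ge2$, let $q_i+Z_k$ be the frequency of the token among the synthetic samples used by generation $k$. Set $Z_1=0$ and $v_1=0$. Then $p_i^{(k)}-q_i=\alpha Z_k$ and $\mathbb EZ_k=0$.

Put $z=\alpha Z_k$ and $x=q_i+z$, so that $x(1-x)=w+rz-z^2$. Given the past, $Z_{k+1}-z$ is a centered $\mathrm{Bin}(n,x)/n$ variable. Its second moment is $x(1-x)/n$. Its third moment is $\psi(x)/n^2$, where $\psi(x)=x(1-x)(1-2x)$. Its fourth moment is at most $3x^2(1-x)^2/n^2+x(1-x)/n^3$.

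*Upper bound.* We have $\mathbb EZ_{k+1}^2=\beta\,\mathbb EZ_k^2+w/n$, so $\mathbb EZ_k^2=wv_k$. A variable in $[0,1]$ with mean $q_i$ has mean absolute deviation at most $2w$. Thus
$$\mathbb E|Z_m|\le U:=\min\{2w,\sqrt{wv_m}\}.$$

*Lower bound.* If $n=1$, then $q_i+Z_m$ is Bernoulli and $\mathbb E|Z_m|=2w\ge U$. Let $n\ge2$ and $v=v_m$, so that $1/n\le v$ and $v_k\le v$ for $k\le m$. We use the following observation twice: if $u_1=0$ and $u_{k+1}\le\beta u_k+K/n$ for $k<m$, then $u_k\le Kv_k$ for $k\le m$.

Expanding the third power gives
$$\mathbb EZ_{k+1}^3=\alpha^3\Big(1-\frac1n\Big)\Big(1-\frac2n\Big)\mathbb EZ_k^3+\frac{rw}n\Big(3\beta v_k+\frac1n\Big).$$
The first coefficient lies in $[0,\beta]$. Since $v_{k+1}=\beta v_k+1/n$, the last term lies in $[0,3wv/n]$ for $k<m$. Hence $0\le\mathbb EZ_k^3\le3wv^2$ for $k\le m$.

Next, $0\le x(1-x)\le w+rz$ and $\psi'\le1$ on $[0,1]$. For $k<m$, it follows that
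$$\mathbb E[z^2x(1-x)]\le w^2v+3wv^2,\qquad\mathbb E[x^2(1-x)^2]\le w^2+wv,$$
$$\mathbb E[z\psi(x)]=\mathbb E[z(\psi(x)-\psi(q_i))]\le\mathbb Ez^2\le wv.$$
Also $\alpha^2\le n^2/(n+1)^2\le1-1/n$, so $\alpha^4\le\beta$. Expanding the fourth power gives
$$\begin{aligned}\mathbb EZ_{k+1}^4&\le\beta\,\mathbb EZ_k^4+\frac{6(w^2v+3wv^2)}n+\frac{4wv+3(w^2+wv)}{n^2}+\frac w{n^3}\\&\le\beta\,\mathbb EZ_k^4+\frac{9w^2v+26wv^2}n.\end{aligned}$$
Thus $\mathbb EZ_m^4\le9w^2v^2+26wv^3$. By Hölder's inequality,
$$\frac1{(\mathbb E|Z_m|)^2}\le\frac{\mathbb EZ_m^4}{(\mathbb EZ_m^2)^3}\le\frac9{wv}+\frac{26}{w^2}\le\frac{113}{U^2}.$$
So $\mathbb E|Z_m|\ge U/11$. Multiplying by $\alpha$ and summing over tokens proves (6).

To obtain (7), use $\sum_iw_i\le1$, $\sum_i\sqrt{w_i}\le\sqrt{s-1}$ and
$$\alpha^2v_m=\frac{n(1-\beta^{m-1})}{N^2+(2N+1)n}.\tag{18}$$
For uniform $q$, the limit of $R_m$ is the right side of (7) with its first entry multiplied by $1-1/s\ge1/2$. This gives the factor $22$. ∎

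*Proof of Theorem 3.* Fix $i$. The cases $q_i\in\{0,1\}$ are trivial. Otherwise $a=Nq_i$ and $b=N-a$ are positive integers, and $X_i\sim\mathrm{Beta}(2a,2b)$.

We prove (8) by induction on $m$. If $I_m$ is empty, as it is for $m=1$, then $p_i^{(m)}=\mathbb EX_i$ and Jensen's inequality applies. Otherwise let $n=|I_m|$, let $f$ be convex, and put
$$\tilde f(x)=\mathbb Ef\Big(\frac{a+\mathrm{Bin}(n,x)}{N+n}\Big).$$
The polynomial $\tilde f$ is convex on $[0,1]$, because $\tilde f''$ is a nonnegative combination of second differences of $f$.

By freshness, no sample in $I_m$ enters an earlier model. Given the earlier models, these samples are therefore independent with laws $p^{(t(u))}$. We apply, in order, Hoeffding's comparison, convexity, the induction hypothesis and Lemma 2:
$$\mathbb Ef(p_i^{(m)})\le\mathbb E\tilde f\Big(\frac1n\sum_{u\in I_m}p_i^{(t(u))}\Big)\le\frac1n\sum_{u\in I_m}\mathbb E\tilde f(p_i^{(t(u))})\le\mathbb E\tilde f(X_i)\le\mathbb Ef(X_i).$$

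Now consider the Partially Synthetic setting with $n\to\infty$ and $m/n\to\infty$. Since $\beta\le1-1/n$, formula (18) gives
$$\operatorname{Var}p_i^{(m)}=w_i\alpha^2v_m\to\frac{w_i}{2N+1}=\operatorname{Var}X_i.$$
For a polynomial $\varphi$, choose $K$ so that both functions $Kx^2\pm\varphi(x)$ are convex on $[0,1]$. By (8),
$$|\mathbb E\varphi(X_i)-\mathbb E\varphi(p_i^{(m)})|\le K\big(\operatorname{Var}X_i-\operatorname{Var}p_i^{(m)}\big)\to0.$$
This proves convergence in law. Together with (8), it shows that the supremum in (9) equals $\sum_i\mathbb E|X_i-q_i|$.

Finally, the derivative of $x^{2a}(1-x)^{2b}$ is $-2N(x-q_i)x^{2a-1}(1-x)^{2b-1}$. Hence
$$\mathbb E|X_i-q_i|=2\,\mathbb E(X_i-q_i)_+=\frac{q_i^{2a}(1-q_i)^{2b}}{N\,\mathrm B(2a,2b)}.$$
The inequality in (9) follows from (7). ∎

### B.3 Proofs for Retained Real Data

*Proof of Theorem 4.* The sequence $(z_u)$ is exchangeable and follows Pólya's urn (Blackwell & MacQueen, 1973). That is, given $z_1,\dots,z_k$, the sample $z_{k+1}$ has law
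$$\mathbb E[\Theta\mid z_1,\dots,z_k]=\frac{Nq+z_1+\dots+z_k}{N+k}.\tag{19}$$
Jensen's inequality gives the second comparison in (10). Formula (19) also identifies the urn with the schedule $t(u)=u$, $I_m=[m-1]$. Convergence to $\Theta$ follows from the law of large numbers.

For the first comparison, number the samples in $I_1\cup\dots\cup I_m$ as $y_1,y_2,\dots$ in nondecreasing order of their generation. Given its predecessors, $y_u$ has law $(Nq+\sum_{v\in I}y_v)/(N+|I|)$, where $I=I_{t(u)}\subseteq[u-1]$. We prove by induction on $u$ that
$$\sum_{v\le u}c_vy_v\preceq\sum_{v\le u}c_vz_v\qquad\text{for all }c_1,\dots,c_u\ge0.\tag{20}$$

The case $u=0$ is trivial. For the inductive step, let $f:\mathbb R^s\to\mathbb R$ be convex and put $\Sigma=\sum_{v<u}c_vz_v$. Define
$$M=\mathbb Ef(\Sigma+c_uz_u),\qquad M_0=\sum_iq_i\,\mathbb Ef(\Sigma+c_ue_i),\qquad M_v=\mathbb Ef(\Sigma+c_uz_v)\quad(1\le v<u).$$
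Condition on which training sample $y_u$ copies. Copying a real sample translates $f$, and copying $y_v$ adds $c_u$ to the weight $c_v$. The induction hypothesis applies in both cases, so
$$\mathbb Ef\Big(\sum_{v\le u}c_vy_v\Big)\le\frac{NM_0+\sum_{v\in I}M_v}{N+|I|}.\tag{21}$$

For the urn, (19) gives
$$N(M_0-M)+\sum_{v=1}^{u-1}(M_v-M)=0.$$
The vector $c_vz_v+c_uz_u$ is a convex combination of $(c_v+c_u)z_v$ and $(c_v+c_u)z_u$. Convexity and exchangeability therefore give $M\le M_v$ for $1\le v<u$. Dropping the nonnegative terms with $v\notin I$ from the last display shows that the right side of (21) is at most $M$.

This proves (20). Taking $c_v=\mathbb 1\{v\in I_m\}/(N+|I_m|)$ and translating gives (10).

The bound on the $1$-norm follows from (10) and $\operatorname{Var}\Theta_i=w_i/(N+1)$. For the last claim, let $0<\epsilon<1$ and consider the convex function $f(x)=(\|x\|_\infty-1+\epsilon)_+/\epsilon$, which equals $1$ at every Dirac mass. By Fatou's lemma and (10),
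$$\mathbb P(\text{total collapse})\le\liminf_m\mathbb Ef(p^{(m)})\le\mathbb Ef(\Theta)\le\mathbb P(\|\Theta\|_\infty>1-\epsilon).$$
When $q$ is nontrivial, the right side tends to $0$ as $\epsilon\to0$. ∎
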